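# Informed Posterior Sampling and One-Way Functions: A Cautionary Tale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following question: when an imperfect expert's demonstrations help an ideal Bayesian agent learn an MDP, can a polynomial-time agent obtain the same benefit? We work in the tabular model of Hao, Jain, Tang and Wen (2023), whose ideal agent is informed posterior sampling (iPSRL). Under a standard cryptographic assumption, we construct two-action MDPs with independent Beta priors on which the regret of iPSRL tends to zero, while every polynomial-time agent has regret at least $S^{-\eta}\min\{\sqrt{ST},T/\beta,T\}$. Here $S$ is the number of states, $T$ the number of episodes, $\beta$ the expert's competence, and $\eta>0$ is arbitrary. So no efficient agent does much better than either discarding the demonstrations or cloning the expert. We then show that the informed posterior is hard to sample under Dirichlet priors, and in Bayesian inverse RL with i.i.d. Gaussian rewards. Finally, we prove a converse: a gap between iPSRL and all efficient agents exists if and only if one-way functions exist.

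## 1 Introduction

A reinforcement learning (RL) agent that starts from nothing must explore for a long time. Demonstrations can shorten this, even when the expert makes mistakes. The Bayesian way to use them is to model how the expert acts, condition on the demonstrations, and run posterior sampling from the resulting prior.

Hao et al. (2023a) call this algorithm iPSRL. They bound its Bayesian regret by $\tilde O(\sqrt{\varepsilon H^4S^2AT})$, where $\varepsilon$ is the probability that its first sampled policy differs from the optimal one. However, the expert's actions depend on the unknown MDP through the optimal value function, which destroys conjugacy. They therefore propose a practical surrogate, iRLSVI, and evaluate it empirically. Whether any efficient algorithm can keep the guarantee of iPSRL is left open.

We answer this question with three results.

* **Efficient agents can lose the whole benefit.** Suppose some one-way function is computable in logarithmic depth. Then at every fixed competence there are instances where iPSRL has vanishing regret and every efficient agent has nearly the worst-case regret of learning without demonstrations (Theorem 3.4). No polynomial number of additional demonstrations helps.
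* **Standard priors are already hard.** Under the same assumption, the informed posterior cannot be sampled to small constant error under Dirichlet transition priors or i.i.d. Gaussian reward priors (Theorem 4.2).
* **Cryptography is exactly the obstacle.** For a near-perfect expert, any one-way function gives a regret gap, with a single demonstration (Theorem 3.5). If one-way functions do not exist, an efficient agent attains $\tilde O(\sqrt{\varepsilon H^3SAT})+o(1)$ regret on infinitely many instance sizes (Theorem 4.4).

All the lower bounds are average-case: the MDP is drawn from the prior, and the data come from the assumed expert. They apply to iRLSVI, to MCMC and variational approximations, and to algorithms that never form a posterior.

The mechanism is as follows. The optimal value function of a tabular MDP can evaluate a Boolean circuit on its unknown parameters. An expert who acts on that value function reveals the circuit's outputs without visiting its states. We make those outputs a cryptographic commitment to the optimal policy.

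**Related Work.** Posterior sampling for RL was analyzed by Osband et al. (2013). Goo and Hong (2026) proved that its leading-order Bayesian regret is minimax optimal under arbitrary priors. Informed versions have been studied for bandits (Hao et al., 2023b) and average-reward MDPs (Tang et al., 2023). These guarantees assume exact posterior samples.

The same softmax likelihood underlies Bayesian inverse RL. Ramachandran and Amir (2007) introduced that model and proved rapid mixing of a random walk when the prior is uniform and rewards have size $O(1/S)$.

Cryptographic limits on learning go back to Kearns and Valiant (1994). In RL, Kane et al. (2022) and Golowich et al. (2024) proved computational lower bounds for large state spaces with function approximation. Our MDPs are tabular, and both planning and ordinary posterior sampling in them are easy. The closest result in spirit is that of Gupta et al. (2024), who use one-way functions to show that posterior sampling with diffusion-model priors is hard. There the circuit is part of the prior. Here the prior is a product of standard distributions, and the Bellman equation does the computing.

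We borrow three ideas. Evaluating circuits by dynamic programming is due to Papadimitriou and Tsitsiklis (1987). Our commitment uses distributions that are statistically far apart but computationally indistinguishable (Goldreich, 1990). Our converse rests on Impagliazzo and Luby (1989).

## 2 Preliminaries

**Episodic Reinforcement Learning.** An MDP has $S$ states, $A$ actions and decision periods $h=0,\dots,H-1$. The initial distribution and the rewards are known. Rewards lie in $[0,1]$ and include a terminal reward in period $H$. The transition kernel $\theta^*$ is drawn from a known prior. We write $Q^*$ and $V^*$ for the optimal value functions. The optimal policy $\pi^*(\theta)$ breaks ties in a fixed order and takes a fixed action wherever it is never used.

A *Beta prior* is independent across state-period-action triples, and each transition vector is either known or supported on two states with a Beta-distributed probability. Without demonstrations, posterior sampling for such a prior only requires counting transitions.

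**Offline Datasets and the Expert.** The dataset $\mathcal D_0$ consists of $L$ independent trajectories of the policy
$$\pi_h^\beta(a\mid s)\propto \exp\big(\beta Q_h^*(s,a)\big).$$
The competence $\beta$ is known. With two actions, the expert plays action 1 with probability $\sigma\big(\beta(Q_h^*(s,1)-Q_h^*(s,0))\big)$, where $\sigma(z)=1/(1+e^{-z})$.

**The Notion of Regret.** By the performance difference identity, the Bayesian regret over $T$ episodes is
$$\mathfrak{BR}_T=\mathbb E\sum_{t=1}^T\sum_{h=0}^{H-1}\big(V_h^*(s_h^t)-Q_h^*(s_h^t,a_h^t)\big). \tag{1}$$
In episode $t$, iPSRL draws $\tilde\theta_t$ from the exact posterior given $\mathcal D_0$ and the earlier episodes, and follows $\pi^*(\tilde\theta_t)$. Hence, for every $t$,
$$(\tilde\theta_t,\mathcal D_0)\text{ has the same law as }(\theta^*,\mathcal D_0). \tag{2}$$
We put $\varepsilon=\Pr(\pi^*(\tilde\theta_1)\ne\pi^*(\theta^*))$.

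**Efficient Agents.** A *family* is a sequence of such problems indexed by $n$, with $S,A,H,L,T\le\mathrm{poly}(n)$. Its description, with $\beta$ written in binary, is computable in time $\mathrm{poly}(n)$, and its prior can be sampled in that time up to negligible error. Continuous priors are rounded to polynomially many bits. *Negligible* means smaller than every inverse polynomial in $n$.

An algorithm is *efficient* if it runs in randomized time $\mathrm{poly}(n)$. It may be designed for the particular family. A *sampler* maps $\mathcal D_0$ to a parameter. Its *error* is the total variation distance between its output and the posterior of $\theta^*$, averaged over $\mathcal D_0$.

**One-Way Functions.** A polynomial-time computable function is *one-way* if every efficient algorithm finds a preimage of its value at a random input with only negligible probability. We use two known facts.

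**(F1)** If one-way functions exist, there is a polynomial-time map $G:\{0,1\}^q\to\{0,1\}^{q+n}$, with $q=\mathrm{poly}(n)$, whose output on a uniform seed cannot be efficiently distinguished from uniform with non-negligible advantage (Håstad et al., 1999). If some one-way function is computable in logarithmic depth (uniform $\mathrm{NC}^1$), then $G$ can have depth $O(\log n)$ (Haitner et al., 2013; Applebaum et al., 2006). The stretch $n$ comes from running $n$ copies of a generator in parallel.

**(F2)** Suppose one-way functions do not exist. For every polynomial-time map $f_n$ on $\mathrm{poly}(n)$ uniform bits $\omega$, and every polynomial $R$, there is an efficient algorithm $\mathrm{Inv}$ such that
$$\mathrm{TV}\Big(\big(\omega,f_n(\omega)\big),\ \big(\mathrm{Inv}(f_n(\omega)),f_n(\omega)\big)\Big)\le 1/R(n)$$
for infinitely many $n$ (Impagliazzo and Luby, 1989).

Logarithmic-depth one-way functions follow from the usual hardness assumptions for factoring, discrete logarithms or lattice problems (see Applebaum et al., 2006).

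## 3 The Price of Being Informed

Throughout this section, $n$ is sufficiently large.

### 3.1 Value Functions that Compute

**The commitment.** Take $G$ from (F1) and let $k=2q+n+1$. For $x=(b,u,v)\in\{0,1\}\times\{0,1\}^q\times\{0,1\}^{q+n}$, define
$$F(x)=\begin{cases}G(u)&\text{if }b=1,\\ v&\text{if }b=0.\end{cases}$$
For uniform $x$, testing whether $F(x)$ lies in the range of $G$ recovers $b$ with error at most $2^{-n}$. By (F1), no efficient algorithm predicts $b$ from $F(x)$ with probability above $1/2+o(1)$.

Using De Morgan's laws, write $F$ as a layered circuit of polynomial size and depth $D$. Level 0 consists of literals. Each later gate is the AND or OR of two, possibly equal, nodes from the preceding level. If $G$ has logarithmic depth, then $D=O(\log n)$.

**The unknown parameters.** There are two absorbing states, *win* and *lose*. The only reward is 1, for being at *win* in period $H$. A *cell* is a state that stays put until period $H-1$. Then action 0 leads to *lose*, while action 1 leads to *win* with an unknown probability $p$ and to *lose* otherwise.

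All other transitions are known. The transition graph will be acyclic apart from these self-loops, and $H$ will exceed the length of its longest path by two. So each state has a value $V(s)$ that does not depend on when it is reached. A cell has value $p$.

Cell probabilities are independent $\mathrm{Beta}(\Delta^{-2},\Delta^{-2})$ variables, where $1/\Delta$ is an integer. The cells form $m$ groups, each of $k$ pairs. We use a margin $\tau\le\Delta/n$, round to a grid finer than $\tau$, and require
$$\rho:=n\Delta\le \tfrac1n\min\{\sqrt{m/T},1\}. \tag{3}$$
By Lemma A.1, each pair $(p,p')$ satisfies
$$\Pr(|p-\tfrac12|>\rho)\le e^{-n},\qquad \Pr(|p-p'|<t)\le 8t/\Delta\quad\text{for }t\ge\tau. \tag{4}$$

Generate a pair by drawing its two unordered values and an independent fair bit. The bit is 1 when $p$ receives the larger value. Let $U$ collect all the unordered pairs. Let $x_i\in\{0,1\}^k$ be the bits of group $i$, let $b_i$ be the first of them, and let $y_i=F(x_i)$.

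Let $\mathcal G$ be the event that every cell has $|p-\frac12|\le\rho$ and every pair has $|p-p'|\ge\tau$. It depends only on $U$, and
$$\Pr(\mathcal G^c)\le mk\,(2e^{-n}+8\tau/\Delta). \tag{5}$$

**Lemma 3.1.** *Let $\gamma=2^{-D}\tau/(2k)$. For each group $i$, one can add $\mathrm{poly}(n)$ two-action states with known transitions, forming paths of length $O(D)$, with the following property. There is a number $B_i$, efficiently computable from $U$, such that on $\mathcal G$:*

1. *two reference states have values $B_i$ and $B_i-\gamma/2$;*
2. *for each output bit $y_{i,j}$, an output state has value $B_i-\gamma(1-y_{i,j})$.*

*Proof.* Drop the index $i$. For pair $j$ and $t,t'\in[0,1/2]$, define a state $u_j(t,t')$. Action 1 moves to the cell $p_j$ with probability $1/2$, to *win* with probability $t$, and otherwise to *lose*. Action 0 does the same with $p'_j$ and $t'$. Its value is
$$\max\{p_j/2+t,\ p'_j/2+t'\}.$$

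Put
$$\gamma_d=\frac{2^{-d}\tau}{2k},\qquad B=\gamma_0+\frac1{2k}\sum_j\max\{p_j,p'_j\}.$$
A state that moves to $u_j(t,t)$ for a uniform $j$ has value $B-\gamma_0+t$. This gives a reference state of value $B-t$ for any fixed $t\in[0,\gamma_0]$.

We now give each level-$d$ node of the circuit a state of value $B-\gamma_d\mathbf 1\{\text{the node is false}\}$.

*Literals.* For the literal $x_j=1$, draw $j'$ uniformly. Move to $u_j(\tau/2,0)$ if $j'=j$, and to $u_{j'}(0,0)$ otherwise. On $\mathcal G$,
$$V(u_j(\tau/2,0))=\tfrac12\max\{p_j,p'_j\}+\tfrac\tau2x_j,$$
so the literal has value $B-\gamma_0(1-x_j)$. For the literal $x_j=0$, use $u_j(0,\tau/2)$.

*AND gates.* One action moves to a uniformly chosen input. The other moves to the reference state of value $B-\gamma_d$. The first has value $B$ if both inputs are true, and at most $B-\gamma_d$ otherwise.

*OR gates.* The action selects an input. The process moves to that input with probability $1/2$, and otherwise to the reference state of value $B$.

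In both cases the better action has the required value. Taking $d=D$ finishes the proof. ∎

The baseline $B_i$ is symmetric within each pair, so it carries no information about the bits. This is why bits are stored as comparisons between cells.

**The arena.** A state called the *arena* moves to one of $m$ context states, indexed by a uniform $I\in[m]$. At context $i$, actions 1 and 0 lead to the cells $p$ and $p'$ of the first pair of group $i$. The optimal action there is $b_i$.

We may suppose that the context $I_t$ is drawn, unseen, at the start of episode $t$. The episode is a *success* if the agent reaches this context and plays $b_{I_t}$.

We will connect these pieces in two ways. Both constructions will satisfy the following claims.

* *Claim 1 (the data determine the optimal actions).* For a small $\delta$, some estimator $\hat b(\mathcal D_0)$ satisfies $\Pr\big(\mathcal G\text{ and }\hat b=(b_1,\dots,b_m)\big)\ge1-\delta$.
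* *Claim 2 (the data reveal only commitments).* Let $I$ be uniform and independent. Given $I$, $U$, $y_I$ and $(x_i)_{i\ne I}$, an efficient simulator outputs $\mathcal D_0'$ such that $(I,\theta^*,\mathcal D_0')$ is within $o(1)$ of $(I,\theta^*,\mathcal D_0)$ in total variation.

An online agent can visit the circuit and experiment with its cells. The next lemma shows that $T$ episodes are too few for this to help.

**Lemma 3.2.** *Suppose Claim 2 holds and $\Pr(\mathcal G^c)=o(1)$. Then:*

*(a) no efficient algorithm predicts $b_I$ from $(\mathcal D_0,I)$ with probability above $1/2+o(1)$;*

*(b) every efficient agent satisfies $\frac1T\sum_t\Pr(\text{episode }t\text{ is a success})\le1/2+o(1)$.*

The proof is in Appendix B.

### 3.2 Regret Separation with an Imperfect Expert

**Construction I.** Let $v_0=\frac12-3\rho$. A *lock* is a chain of $\ell=\lceil\log^2n\rceil$ states. At each of them, action 1 advances, and action 0 exits to *win* with probability $v_0$ and to *lose* otherwise.

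At the initial state, action 1 leads to a lock that ends at the arena. Action 0 leads to one of $J=m(q+n+1)$ *library locks*, chosen uniformly. There is one library lock for each output state, and one for each reference state of value $B_i$. The library lock for a state $g$ ends at a state that moves to $g$ with probability $\rho$, to *win* with probability $v_0$, and otherwise to *lose*.

On $\mathcal G$, advancing is optimal in every lock, and
$$V(\text{library lock for }g)=v_0+\rho V(g)\le v_0+\rho,\qquad v_0+2\rho\le V(\text{arena})\le v_0+4\rho. \tag{6}$$
So the optimal policy goes to the arena, and any action that leaves this route costs at least $\rho$ in (1).

If $\beta\rho$ is small, the expert almost never finishes a lock. Its probability of taking the first step nevertheless depends on what lies behind the lock.

**Lemma 3.3.** *Suppose that $D=O(\log n)$, that $\beta,\Delta,\tau\ge1/\mathrm{poly}(n)$, that $4\beta\rho\le1$, and that $\Pr(\mathcal G^c)=o(1)$. There is $L_0\le\mathrm{poly}(n)$ such that, for every polynomially bounded $L\ge L_0$, Construction I satisfies Claims 1 and 2 with $\delta=\Pr(\mathcal G^c)+2^{-n/2}$.*

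The proof is in Appendix C. We can now state the main separation.

**Theorem 3.4.** *Assume that some one-way function is computable in logarithmic depth. Fix $\eta>0$ and an integer $c\ge1$. There is a polynomially bounded $S=S(n)\ge n$ with the following property.*

*For all efficiently computable $T(n)$ and $\beta(n)$ with $T,\beta,1/\beta\le\mathrm{poly}(n)$, there are MDPs with Beta priors, $S$ states, $A=2$ and $H=O(\log^2S)$, and a number $L_0\le\mathrm{poly}(n)$, such that for every polynomially bounded dataset size $L\ge L_0$:*

*(a) for all large $n$, both $\varepsilon$ and $\mathfrak{BR}_T(\mathrm{iPSRL})$ are at most $(ST)^{-c}$;*

*(b) every efficient agent has, for all large $n$,*
$$\mathfrak{BR}_T\ge S^{-\eta}\min\{\sqrt{ST},\ T/\beta,\ T\}.$$

*Proof.* Use Construction I. It has $m\le S\le mn^{c_0}$, where the constant $c_0$ depends only on $G$. Take $m=n^{c_1}$, with $c_1$ large enough that $5n^{3+c_0/2}\le m^\eta$. The horizon is $O(\ell+D)=O(\log^2S)$. Set
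$$\Delta=\Big\lceil n^2\max\{\sqrt{T/m},\beta,1\}\Big\rceil^{-1},\qquad \tau=\frac{\Delta}{32mkT(ST)^c}.$$
Then (3) and the hypotheses of Lemma 3.3 hold. By (5), Claim 1 holds with $\delta\le1/(2T(ST)^c)$.

(a) By (2) and Claim 1, with probability at least $1-2\delta$, both $\theta^*$ and $\tilde\theta_t$ satisfy $\mathcal G$ and have arena bits $\hat b$. Their optimal policies then coincide. Since total reward lies in $[0,1]$, we get $\varepsilon\le2\delta$ and $\mathfrak{BR}_T(\mathrm{iPSRL})\le2\delta T$.

(b) By (4) and (5), with probability $1-o(1)$ the event $\mathcal G$ holds and the two cells at context $I_t$ differ by at least $\Delta/n$. An unsuccessful episode then either leaves the route to the arena or picks the worse cell. In both cases it contributes at least $\Delta/n$ to (1). Lemma 3.2(b) gives
$$\mathfrak{BR}_T\ge\big(\tfrac12-o(1)\big)\frac{T\Delta}{n}\ge\frac1{5n^3}\min\{\sqrt{mT},T/\beta,T\}.$$
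The choice of $m$ turns this into the stated bound. ∎

**Remark.** (a) The lower bound is tight up to $S^\eta$, logarithmic factors and an additive constant. Ignoring the demonstrations gives regret $\tilde O(\sqrt{ST})$ (Zhang et al., 2024). The expert loses at most $H\log A/\beta$ per episode, and polynomially many demonstrations suffice to clone it to accuracy $1/T$ (Rajaraman et al., 2020).

(b) With high probability, the demonstrations contain no unknown transition. All of iPSRL's advantage comes from modeling the expert's choices, and it acts optimally at contexts that the expert never visits.

### 3.3 Regret Separation with a Near-Perfect Expert

Logarithmic depth was needed only to make the signal $\gamma$ visible at moderate competence. A sharper expert removes this restriction.

**Theorem 3.5.** *Assume that one-way functions exist, and fix $\eta>0$. There is a polynomially bounded $S=S(n)\ge n$ such that, for every efficiently computable $T\le\mathrm{poly}(n)$, there is a family with Beta priors, $S$ states, $A=2$, $H=O(S)$, $\beta\le2^{\mathrm{poly}(n)}$ and $L=1$ on which iPSRL has negligible regret, while every efficient agent has*
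$$\mathfrak{BR}_T\ge S^{-\eta}\min\{\sqrt{ST},T\}$$
*for all large $n$.*

*Proof.* Choose $m$ as before. Put $\Delta=\lceil n^2\max\{\sqrt{T/m},1\}\rceil^{-1}$, $\tau=2^{-n}\Delta$ and $\beta=n2^{n+1}/\gamma$. By (5), $\Pr(\mathcal G^c)$ is negligible.

In **Construction II**, the episode starts with a chain of $J'=m(q+n)$ states, one for each output bit $y_{i,j}$. The chain ends at the arena. At each chain state, either action continues along the chain with probability $1-2^{-n}$. With the remaining probability, action 1 moves to the output state for $y_{i,j}$, and action 0 moves to the reference state of value $B_i-\gamma/2$. On $\mathcal G$,
$$\beta\big(Q^*(s,1)-Q^*(s,0)\big)=n(2y_{i,j}-1).$$

Except with negligible probability, the demonstration runs through the whole chain and its actions spell out $y_1,\dots,y_m$. The range test then gives Claim 1 with negligible $\delta$.

For Claim 2, the simulator writes these actions and draws a context. Unless that context equals $I$, which has probability $1/m$, it knows the relevant cells and can finish the trajectory.

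Every policy reaches the arena with the same probability, which is at least $1-J'2^{-n}$. By (2), iPSRL is optimal from the arena onward with probability at least $1-2\delta$. Its regret is therefore at most $T(2\delta+J'2^{-n})$.

For an efficient agent, Lemma 3.2(b) and (4) again give $\mathfrak{BR}_T\ge(\frac12-o(1))T\Delta/n$, and we conclude as before. ∎

The same proof applies to an exactly optimal expert.

## 4 Approximating iPSRL

### 4.1 Sampling under Standard Priors

**Lemma 4.1.** *Suppose Claim 1 holds with $\delta=o(1)$ and the conclusion of Lemma 3.2(a) holds. Then every efficient sampler has error at least $1/2-o(1)$.*

*Proof.* By (2), an exact posterior sample agrees with $\theta^*$ on $b_I$ with probability at least $1-2\delta$. An efficient sampler's output agrees with probability at most $1/2+o(1)$. Both outputs are conditionally independent of $\theta^*$ given $\mathcal D_0$, so these probabilities differ by at most the sampler's error. ∎

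This covers both constructions. The hardness does not depend on having exactly known transitions, or on placing the uncertainty in the transitions.

**Theorem 4.2.** *Assume that some one-way function is computable in logarithmic depth, and fix a rational $\beta>0$. In each of the following models there is a family, with $A=2$ and $H=O(\log^2S)$, on which every efficient sampler has error at least $1/2-o(1)$.*

*(a) Rewards are known. All transition vectors have independent Dirichlet priors with integer parameters between $1$ and $\mathrm{poly}(S)$.*

*(b) (Bayesian inverse RL.) Transitions are known. Every state has an independent $N(0,1)$ reward, and demonstrations record states and actions.*

The proof is in Appendix D.

### 4.2 One Sample Is Enough

We now show that sampling the informed prior once suffices to obtain the prior-dependent guarantee of iPSRL. The argument favors one candidate policy over the others, an idea used for bandits by Lattimore (2015).

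**Lemma 4.3.** *Suppose an agent is given a policy $\hat\pi$ and a number $\bar\varepsilon\in(0,1]$ with $\Pr(\hat\pi\text{ is suboptimal})\le\bar\varepsilon$. In polynomial time it can achieve $\mathfrak{BR}_T=\tilde O(\sqrt{\bar\varepsilon H^3SAT})$, where $\tilde O$ hides powers of $\log(SAHT)$.*

The proof is in Appendix E.

**Theorem 4.4.** *Suppose one-way functions do not exist. For every family and every polynomial $R$, there are an efficient sampler and two efficient agents such that, for infinitely many $n$:*

*(a) the sampler has error at most $1/R(n)$;*

*(b) the first agent has regret at most $T\cdot\mathfrak{BR}_1(\mathrm{iPSRL})+o(1)$;*

*(c) the second agent has regret $\tilde O(\sqrt{\varepsilon H^3SAT})+o(1)$.*

*Proof.* The pair $(\theta^*,\mathcal D_0)$ can be generated efficiently from random bits $\omega$, up to negligible error: sample the prior, solve the MDP, and simulate the expert. Apply (F2) to the map $\omega\mapsto\mathcal D_0$, and output the parameter $\theta'$ generated by the recovered bits. This gives (a). Enlarging $R$ if necessary, we may assume $R(n)\ge n(SAHT)^4$.

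Let $\hat\pi=\pi^*(\theta')$. Its expected one-episode regret is at most $\mathfrak{BR}_1(\mathrm{iPSRL})+(H+1)/R(n)$. Playing it in every episode gives (b).

The probability $\varepsilon'$ that $\hat\pi$ is suboptimal is at most $\varepsilon+1/R(n)$. By repeatedly simulating the whole experiment, the agent finds $\bar\varepsilon\in[\varepsilon',\varepsilon'+1/R(n)]$ except with negligible probability. Lemma 4.3 gives (c). ∎

**Corollary 4.5.** *The following are equivalent.*

1. *One-way functions exist.*
2. *On some family with Beta priors, every efficient sampler has error at least $1/4$ for all large $n$.*
3. *On some family with Beta priors, iPSRL has negligible regret and every efficient agent has regret at least $1$ for all large $n$.*

*Proof.* If 1 holds, apply Theorem 3.5 with $T=S$ and $\eta=1/2$, together with Lemma 4.1. If 1 fails, Theorem 4.4(a) and (b) rule out 2 and 3. ∎

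**Remark.** Lemma 4.3 is unconditional. In the high-competence regime of Hao et al. (2023a), majority vote recovers the optimal policy except with a probability $\varepsilon_L$ that decays exponentially in $L$. Using this policy as $\hat\pi$ gives an efficient agent with regret $\tilde O(\sqrt{\varepsilon_LH^3SAT})$. The hard instances are those where the optimal actions must be inferred because they were not demonstrated.

## 5 Conclusions

We asked whether the benefit of modeling an imperfect expert can be obtained in polynomial time. In general it cannot, provided one-way functions exist, and Corollary 4.5 shows that this assumption is necessary. The obstruction appears in tabular MDPs with two actions, conjugate priors and a correctly specified expert. Any efficient version of iPSRL with comparable guarantees therefore needs further structure, such as an expert who visits the states that matter.

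Two limitations remain. Our dynamics are designed to be hard, and we do not know whether random dynamics are hard too. Also, at fixed competence we assume a one-way function of logarithmic depth. Whether an arbitrary one-way function suffices there is open.

## References

Applebaum, B., Ishai, Y. and Kushilevitz, E. (2006). Cryptography in NC⁰. *SIAM J. Comput.*

Goldreich, O. (1990). A note on computational indistinguishability. *Inform. Process. Lett.*

Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. *FOCS.*

Goo, T. and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. *ICML.*

Haitner, I., Reingold, O. and Vadhan, S. (2013). Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM J. Comput.*

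Hao, B., Jain, R., Tang, D. and Wen, Z. (2023a). Bridging imitation and online reinforcement learning: an optimistic tale. arXiv:2303.11369.

Hao, B., Jain, R., Lattimore, T., Van Roy, B. and Wen, Z. (2023b). Leveraging demonstrations to improve online learning: quality matters. *ICML.*

Håstad, J., Impagliazzo, R., Levin, L. and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.*

Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for complexity based cryptography. *FOCS.*

Kane, D., Liu, S., Lovett, S. and Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. *COLT.*

Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM.*

Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS.*

Osband, I., Russo, D. and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS.*

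Papadimitriou, C. and Tsitsiklis, J. (1987). The complexity of Markov decision processes. *Math. Oper. Res.*

Rajaraman, N., Yang, L., Jiao, J. and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. *NeurIPS.*

Ramachandran, D. and Amir, E. (2007). Bayesian inverse reinforcement learning. *IJCAI.*

Tang, D., Ye, D., Hao, B., Jain, R. and Wen, Z. (2023). Informed posterior sampling: more efficient online learning with few offline demonstrations in average-reward MDPs. arXiv:2310.11531.

Zhang, Z., Chen, Y., Lee, J. D. and Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. *COLT.*

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Two independent $\mathrm{Beta}(\Delta^{-2},\Delta^{-2})$ variables, rounded down to a grid of spacing at most $\tau\le\Delta$, satisfy (4) for $n\ge3$.*

*Proof.* Let $\kappa=\Delta^{-2}$. Before rounding, $p$ is the median of $2\kappa-1$ independent uniform variables, which also gives an efficient sampler. Hoeffding's inequality gives $\Pr(|p-\frac12|>t)\le2e^{-2\kappa t^2}$. Taking $t=(n-1)\Delta$ proves the first bound.

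The density is largest at $1/2$, where it equals $2\kappa4^{-\kappa}\binom{2\kappa}{\kappa}\le2/\Delta$. If the rounded values differ by less than $t\ge\tau$, the unrounded values differ by less than $2t$. This has probability at most $8t/\Delta$. ∎

## Appendix B. Proof of Lemma 3.2

Given a challenge $y=F(x)$, a predictor can draw $I$, $U$ and $(x_i)_{i\ne I}$ itself, put $y_I=y$, and run the simulator of Claim 2. An algorithm violating (a) would then predict the first bit of $x$ with constant advantage for infinitely many $n$. This contradicts (F1).

For (b), consider three experiments.

*Experiment 0.* Draw $\theta^*$ and $\mathcal D_0$, and independently draw uniform $t\in[T]$ and $I\in[m]$. Run the agent for $t-1$ episodes. In episode $t$, use $I$ as the context, and output the agent's action there. Output a failure symbol if the agent does not reach it. The probability of outputting $b_I$ is the average success probability in (b).

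*Experiment 1.* Do the same, but in the first $t-1$ online episodes replace the unknown transition of every cell in group $I$ by a fair coin.

To compare the two, condition on $t$, on $\mathcal D_0$, and on a parameter $\theta^*$ satisfying $\mathcal G$. Let $N_i$ count the uses of unknown transitions of group $i$ in the first $t-1$ episodes of Experiment 0. The law of these episodes does not depend on $I$. Each episode uses at most one unknown transition, so $\sum_iN_i\le T$.

Every cell satisfies
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1/2)\big)\le4(p-\tfrac12)^2\le4\rho^2.$$
By the chain rule and (3), the divergence between the two experiments is at most
$$\frac1m\sum_i4\rho^2\,\mathbb E N_i\le\frac{4\rho^2T}{m}\le\frac4{n^2}.$$
No unknown transition is used in episode $t$ before the output is determined. By Pinsker's inequality, the two probabilities of outputting $b_I$ differ by at most $\sqrt2/n+\Pr(\mathcal G^c)=o(1)$.

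*Experiment 2.* Run Experiment 1 with $\mathcal D_0'$ in place of $\mathcal D_0$. By Claim 2, this changes the probability by $o(1)$.

Experiment 2 is efficient and depends on $x_I$ only through $y_I$. By (F1), it outputs $b_I$ with probability at most $1/2+o(1)$. ∎

## Appendix C. Proof of Lemma 3.3

Work on $\mathcal G$. By (6), the two action values at the initial state and at every lock state differ by at most $4\rho$. Since $4\beta\rho\le1$, the expert gives each action a probability in $[1/4,3/4]$.

*Claim 2.* The probability that some demonstration finishes a lock is at most $L(3/4)^\ell=o(1)$. Until a lock is finished, all transitions are known. The expert's probabilities depend only on the values in (6), namely
$$V(\text{arena})=\frac1m\sum_i\max\{p_{i,1},p'_{i,1}\},\qquad v_0+\rho B_i,\qquad v_0+\rho\big(B_i-\gamma(1-y_{i,j})\big).$$
These are efficiently computable from $U$ and $y_1,\dots,y_m$. The simulator runs the expert using these formulas, and aborts if a lock is finished. Its total variation error is at most $\Pr(\mathcal G^c)+L(3/4)^\ell$, plus a negligible rounding error.

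*Claim 1.* At the first state of the library lock for $g$, the expert advances with probability $\sigma(\beta\rho V(g))$. Compare the lock for $y_{i,j}$ with the reference lock of group $i$. Their probabilities are equal if $y_{i,j}=1$. Since $\sigma'\ge1/6$ on $[0,1]$, they differ by at least
$$\lambda=\beta\rho\gamma/6$$
if $y_{i,j}=0$. Because $D=O(\log n)$, we have $\lambda\ge1/\mathrm{poly}(n)$.

Let $L_0=\lceil200Jn/\lambda^2\rceil$. A demonstration enters a given library lock with probability at least $1/(4J)$. By a Chernoff bound, that lock is entered at least $25n/\lambda^2$ times, except with probability $e^{-n}$. Given the number of entries, Hoeffding's inequality puts the observed frequency of advancing within $\lambda/5$ of its mean, except with probability $2e^{-2n}$.

Comparing the difference of frequencies with $\lambda/2$ therefore recovers every $y_i$, except with probability $3Je^{-n}$. Let $\hat b_i=1$ exactly when the recovered $y_i$ lies in the range of $G$. The total failure probability is at most
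$$\Pr(\mathcal G^c)+3Je^{-n}+m2^{-n}\le\Pr(\mathcal G^c)+2^{-n/2}.\qquad∎$$

## Appendix D. Proof of Theorem 4.2

Start from the instance in Theorem 3.4, with $c=1$, $T=mS$ and $L=L_0$. Then $\kappa=\Delta^{-2}\ge S$. Put $\zeta=1/(nLH^2(1+\beta))$. Below, $M$ is a sufficiently large polynomial in $n$.

**(a)** Give the unknown transition of each cell a Dirichlet prior with parameter $\kappa$ at *win*, $\kappa-S+2$ at *lose*, and 1 at every other state. Its probability of reaching *win* is still $\mathrm{Beta}(\kappa,\kappa)$. Since this is the last transition, reaching any other state is equivalent to losing. The division of the remaining probability is independent of the probability of winning, so the simulator can draw it itself.

Replace every known transition vector $P$ by a Dirichlet variable with parameters $1+\lfloor MP(s')\rfloor$. Each coordinate has mean within $(S+1)/M$ of $P(s')$ and variance at most $1/M$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all these vectors are within $\zeta$ of the originals in $\ell_1$.

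On this event, backward induction shows that $Q^*$ changes by at most $H\zeta$. The expert's action probabilities change by at most $\beta H\zeta$. Hence the joint law of the cells and the demonstrations changes by at most
$$LH(1+\beta H)\zeta+o(1)=o(1)$$
in total variation. Both hypotheses of Lemma 4.1 concern only this joint law, so they still hold.

**(b)** Choose $L_0$ for competence $\beta'=\beta/\sqrt\pi$, and modify the MDP in three steps.

1. Give each cell its own *payout state*. Action 1 in period $H-1$ now leads to the payout state with probability $\Delta$, to *win* with probability $1/2$, and otherwise to *lose*.
2. Append two periods. The state *lose* stays put. A payout state waits for one period and then moves to a terminal state of its own, whose reward we call $\xi$. The state *win* moves uniformly to one of $M$ *choice states*. At a choice state, the two actions lead to two terminal states belonging to that choice state alone.
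3. Leave the choice states and the new terminal states as they are. Replace every other state, separately in each period, by $M$ clones with identical outgoing transitions. Whenever the state is entered, including initially, a uniform clone is selected.

All transitions are now known. Give every state an independent $N(0,1)$ reward.

The reward of the current state is common to both actions, so it does not affect the expert. The value of entering a set of clones depends on their rewards only through the average, which is $N(0,1/M)$. The value of entering a random choice state is an average of $M$ independent variables with bounded variance. Their mean is the expected maximum of two standard Gaussians, which is $1/\sqrt\pi$. With probability $1-o(1)$, all these averages are within $\zeta$ of their means.

Put $p=\frac12+\sqrt\pi\,\Delta\xi$ for each cell. These variables are i.i.d. and satisfy (4), which is all that Section 3 uses about their law. Backward induction shows that, before period $H$, each difference of action values is within $O(H\zeta)$ of $1/\sqrt\pi$ times the corresponding difference in Construction I with these cell values.

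Therefore, up to total variation $O(L\beta H^2\zeta)+o(1)=o(1)$, the actions at the initial state and in the locks have the same law, jointly with the cells, as in Construction I at competence $\beta'$. The estimator of Appendix C uses only these actions, so Claim 1 holds with $\delta=o(1)$.

For Claim 2, the simulator additionally draws the clone indices and the rewards behind the choice states, and uses them to complete each trajectory. No payout state is met unless a lock is finished. Lemma 3.2(a) and Lemma 4.1 now apply. ∎

## Appendix E. Proof of Lemma 4.3

Let $V^*$ and $V^{\hat\pi}$ denote values averaged over the initial state, and put $g=V^*-V^{\hat\pi}$. If $\bar\varepsilon T<1$, always play $\hat\pi$. The regret is at most $(H+1)\bar\varepsilon T\le(H+1)\sqrt{\bar\varepsilon T}$. From now on, assume $\bar\varepsilon T\ge1$.

Zhang et al. (2024) give a polynomial-time *base algorithm* whose regret over $K$ episodes is
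$$O\Big(\sqrt{H^3SAK\log^5(SAHK/\delta')}\Big)$$
with probability $1-\delta'$, for every $K\ge1$.

Our agent works in phases $K=1,2,4,\dots$, for as long as $K\le\bar\varepsilon T$. In phase $K$ it runs a fresh copy of the base algorithm for $K$ episodes, and then plays $\hat\pi$ for $K$ episodes. If the first total reward exceeds the second by more than $2w\sqrt K$, it abandons $\hat\pi$ and runs a fresh base algorithm for all remaining episodes. If this never happens, it plays $\hat\pi$ to the end. It stops whenever $T$ episodes have been used.

By the base guarantee, Azuma's inequality and a union bound, we can choose $w=\tilde O(\sqrt{H^3SA})$, with $w\ge H+1$, so that the following hold with probability at least $1-1/(T(H+1))$:

* every base run of length $K$ has regret at most $w\sqrt K$ and total reward within $w\sqrt K$ of $KV^*$;
* every test run of $\hat\pi$ of length $K$ has total reward within $w\sqrt K$ of $KV^{\hat\pi}$.

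The complementary event contributes at most 1 to the Bayesian regret, so assume both statements hold.

If $g=0$, then $\hat\pi$ is never abandoned. The regret is at most $\sum_Kw\sqrt K=O(w\sqrt{\bar\varepsilon T})$.

If $g>0$, surviving phase $K$ implies $g\le4w/\sqrt K$. So every phase that is run costs $O(w\sqrt K)$. After the phases, the regret is at most $w\sqrt T$ if $\hat\pi$ was abandoned. Otherwise $\hat\pi$ survived a phase with $K>\bar\varepsilon T/2$, and the remaining regret is at most $Tg=O(w\sqrt{T/\bar\varepsilon})$.

The case $g>0$ has probability at most $\bar\varepsilon$. Hence
$$\mathfrak{BR}_T\le1+O\big(w\sqrt{\bar\varepsilon T}\big)+\bar\varepsilon\cdot O\big(w\sqrt{T/\bar\varepsilon}\big)=O\big(w\sqrt{\bar\varepsilon T}\big).\qquad∎$$
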